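\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{\bf The number of measurements for minimizing the $q$-ratio sparsity with $2<q<\infty$, and the Gelfand widths of the $\ell_1$ ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine, up to iterated logarithms, how many measurements the best matrix needs for recovering all $k$-sparse signals in $\R^N$ by $\ell_1/\ell_q$ minimization with $2<q<\infty$. When $k^2\le N\le k^{O(1)}$, the answer is $k^{2-2/q}(\ln N)^{2/q}$, which is less than Gaussian matrices need. The problem is equivalent to estimating the Gelfand width of the $\ell_1$ ball in $\ell_q^N$, or the Kolmogorov width of the $\ell_p$ ball in $\ell_\infty^N$ for $1<p<2$. This case was left open by the classical results of Kashin, Gluskin and Garnaev. For $2m\le N\le m^{O(1)}$, we show that the width is $m^{-1/2}(\ln(N/m))^{1/q}$ up to a power of $\ln\ln(N/m)$.
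\end{abstract}

\noindent{\bf Keywords}: Compressive sensing, $q$-ratio sparsity, $q$-ratio CMSV, Gelfand width, Kolmogorov width

\medskip
\noindent{\bf Mathematics Subject Classification (2020)}: 94A12, 41A46, 46B06.

\section{Introduction}

Compressive Sensing recovers a sparse signal $x\in\R^N$ from $Ax$, where $A\in\R^{m\times N}$ and $m\ll N$; see \cite{FR}. Besides $\ell_1$-minimization, scale invariant methods such as $\ell_1/\ell_2$ have received much attention \cite{Rahimi,Xu}. Zhou and Yu \cite{ZY} embedded them in the family
\begin{align}
\min_{z\in\R^N}\frac{\|z\|_1}{\|z\|_q}\quad\text{subject to}\quad Az=Ax,\qquad 1<q\le\infty. \label{prob}
\end{align}
Their results show that the success of (\ref{prob}) is decided, up to a factor $3$, by the largest ratio $\|h\|_q/\|h\|_1$ on $\ker(A)$. The smallest value of this ratio that $m$ measurements can achieve is the Gelfand width $d^m(B_1^N,\ell_q^N)$. By duality, it equals the Kolmogorov width $d_m(B_p^N,\ell_\infty^N)$ with $1/p+1/q=1$.

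The orders of the Kolmogorov widths $d_m(B_p^N,\ell_r^N)$, $1\le p,r\le\infty$, have been known since the work of Kashin \cite{Kashin}, Gluskin \cite{Gluskin} and Garnaev and Gluskin \cite{GG}, with the single exception $p<2$, $r=\infty$; see the survey \cite{Vybiral}. For the problem (\ref{prob}), this exception is exactly the range $q>2$. Write $L=\ln(N/m)$. For $q\le2$ the width has order $\min\{1,L/m\}^{1-1/q}$, random matrices attain it, and the lower bound comes from packing arguments \cite{GG,FPRU}. For $q>2$, packing misses even the power of $m$. When $N$ is polynomial in $m$, the classical estimates are
\[
c\,m^{-1/2}\le d^m(B_1^N,\ell_q^N)\le C\,m^{-1/2}L^{1/2}.
\]
The upper one comes from $\|h\|_q\le\|h\|_2$, as do the sampling bounds for ratio minimization in \cite{YH}. The lower one comes from $\|h\|_q\ge\|h\|_\infty$. It is sharp for $q=\infty$ \cite{Hollig}, so rank bounds such as Alon's \cite{Alon} cannot improve it in this regime. To the best of our knowledge, it was not known for any $2<q<\infty$ whether a logarithmic factor is present at all.

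The contribution of the present paper has three parts. (1) We prove that the null space of every matrix contains a vector $h$ whose $L^{1-o(1)}$ largest entries have average size at least $L^{-o(1)}m^{-1/2}\|h\|_1$. The classical argument produces one such entry. (2) We deduce that, for $2m\le N\le m^\kappa$ and $2\le q\le\infty$,
\begin{align}
\frac{c_\kappa}{\ln^{10}(e+L)}\,\frac{L^{1/q}}{\sqrt m}\ \le\ d^m(B_1^N,\ell_q^N)=d_m(B_p^N,\ell_\infty^N)\ \le\ C_\kappa\frac{L^{1/q}}{\sqrt m}. \label{main}
\end{align}
Thus the exponent of the logarithm is $1/q$. The upper bound is a short combination of known constructions, and the lower bound is the main result. (3) We obtain the optimal number of measurements for (\ref{prob}) with the same precision, together with robust recovery. We do not remove the iterated logarithm in (\ref{main}).

The paper is organized as follows. Section 2 relates recovery to widths and gives the upper bound. Section 3 explains the method and develops its tools. Section 4 proves the null space theorem, and Section 5 derives the results on widths and recovery. Section 6 concludes.

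Throughout the paper, $[N]=\{1,\dots,N\}$, the columns of $A$ are $a_1,\dots,a_N$, and $h_S$ is the restriction of $h$ to $S$. The unit ball of $\ell_p^N$ is $B_p^N$, and $\preceq$ is the semidefinite order. For a probability vector $\nu$ on $[N]$, we write $\E_\nu$ for the average over $i\sim\nu$, $\|f\|_\nu=(\E_\nu f^2)^{1/2}$, and $\Sigma_\nu=\E_\nu a_ia_i^T$. If $\nu$ is uniform on $T$, we write $\Sigma_T$. The letters $c,C$ denote positive constants, which are absolute unless they carry a subscript.

\section{$q$-ratio sparsity of the null space}

We first recall the quantities under study and collect the estimates that follow from known arguments.

\begin{definition}(\cite{ZY0,ZY,FR})
For $1<q\le\infty$, the $q$-ratio sparsity of $z\ne0$ is $s_q(z)=(\|z\|_1/\|z\|_q)^{q/(q-1)}$. The $q$-ratio constrained minimal singular value (CMSV) and the Gelfand width are
\[
\rho_{q,s}(A)=\min_{z\ne0,\ s_q(z)\le s}\frac{\|Az\|_2}{\|z\|_q},\qquad
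d^m(B_1^N,\ell_q^N)=\inf_{A\in\R^{m\times N}}\ \max_{h\in\ker(A)\setminus\{0\}}\frac{\|h\|_q}{\|h\|_1}.
\]
\end{definition}

\begin{proposition}\label{p:zy}(\cite[Theorem 1 and Proposition 4]{ZY})
If $\rho=\rho_{q,3^{q/(q-1)}k}(A)>0$, then every non-zero $k$-sparse $x$ is the unique solution of (\ref{prob}). If moreover $\|y-Ax\|_2\le\eta$, then every minimizer $\hat x$ of $\|z\|_1/\|z\|_q$ subject to $\|y-Az\|_2\le\eta$ satisfies $\|\hat x-x\|_q\le2\eta/\rho$. Conversely, if every non-zero $k$-sparse $x$ solves (\ref{prob}), then $\|h\|_q\le k^{1/q-1}\|h\|_1$ on $\ker(A)$.
\end{proposition}

The converse is seen by comparing a vector $x$ having $k$ equal non-zero entries with $x+\tau h$ as $\tau\to\infty$. The next proposition is the classical lower bound.

\begin{proposition}\label{p:one}
If $N\ge2m$, then $\ker(A)$ contains $h\ne0$ with $\|h\|_\infty\ge\|h\|_1/(4\sqrt m)$.
\end{proposition}

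\head{Proof.} Let $P$ be the orthogonal projection onto the row space. Some $j$ has $P_{jj}=\|Pe_j\|_2^2\le m/N$. Then $h=e_j-Pe_j$ satisfies $h_j\ge1/2$ and $\|h\|_1\le1+\sqrt m$.

\begin{proposition}\label{p:up}
If $2m\le N\le m^\kappa$, there is $A\in\R^{m\times N}$ with unit columns such that
\[
\|z\|_q\le C\|Az\|_2+C_\kappa L^{1/q}m^{-1/2}\|z\|_1\qquad\text{for all }z\in\R^N\text{ and }2\le q\le\infty.
\]
\end{proposition}

\head{Proof.} Since $\|z\|_q\le\|z\|_1$, we may take $m$ large in terms of $\kappa$. For a prime $P$ and $d<P$, DeVore \cite{DeVore} gives $P^{d+1}$ unit vectors in $\R^{P^2}$ with coherence at most $d/P$. Hence there is a matrix $A_1$ with $N$ unit columns, at most $m/2$ rows, and coherence $\mu\le C_\kappa m^{-1/2}$. By the restricted isometry property of sign matrices \cite[Chapters 6 and 9]{FR}, there is also $A_2$ with unit columns and $\lfloor m/2\rfloor$ rows such that $\|z\|_2\le C\|A_2z\|_2+C\sqrt{L/m}\,\|z\|_1$ for all $z$.

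Let $S$ index the $\lceil L\rceil$ largest entries of $|z|$. Then
\[
\|z_S\|_q\le\|(A_1^TA_1z)_S\|_2+|S|^{1/q}\mu\|z\|_1\le\sqrt{1+|S|\mu}\,\|A_1z\|_2+|S|^{1/q}\mu\|z\|_1,
\]
while $\|z_{S^c}\|_q\le|S|^{1/q-1/2}\|z\|_2$. As $|S|\mu\le1$, it suffices to stack $A_1/\sqrt2$, $A_2/\sqrt2$ and zero rows.

\section{Methodology}

To see where the logarithm comes from, suppose that the $a_i$ form a tight frame of unit vectors and that $w_j(i)=\sqrt m\ip{a_j}{a_i}$ behaves like a random sign. The Riesz product $\prod_{l\le t}(1+\sigma_lw_{j_l}(i))$ is then essentially a probability density on the columns, with barycenter close to $m^{-1/2}\sum_l\sigma_la_{j_l}$. This gives a null vector with $t$ entries of relative size $m^{-1/2}$. The density lives on $2^{-t}N$ columns, so $t$ can be of order $L$.

For a general matrix, the $w_j$ may be unbounded, and their products may lie in the row space. We therefore argue in the dual. If no such null vector exists, every signed $t$-set has a dual certificate that is small off the set. We make these certificates linear in the set, up to a remainder of tiny Euclidean norm. Then we choose the signed set in correlation with a hidden column, so that the linear part is large at that column while the remainder does not notice the correlation.

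In Sections 3 and 4, $A$ has rank $m$, $N\le m^2$, and $L$ exceeds a sufficiently large absolute constant. In particular, $m\ge e^L$. We set
\begin{align}
\Lambda=\ln L,\quad t=\lfloor L/\Lambda^4\rfloor,\quad M=\lceil1000\Lambda\rceil,\quad r=M^3,\quad K=L^{10},\quad\beta=10m\Lambda/L. \label{par}
\end{align}

\subsection{A stable set of columns}

We pass to a set of columns whose covariance cannot be collapsed by learning a little about the index. Determinants of tilted covariances play a related role in \cite{KM}. Below, $\mathrm{KL}(\nu)$ is the relative entropy of $\nu$ with respect to the uniform law on $T$.

\begin{lemma}\label{l:stable}
Let $D=L^{-4}\Sigma_{[N]}$. After multiplying $A$ on the left by an invertible matrix, there is $T\subseteq[N]$ with $|T|\ge me^{L/2}$ and $\Sigma_T+D=I$ such that the following hold.

\noindent 1) $\|a_i\|_2^2\le4m$ for all $i\in T$.

\noindent 2) Let $\nu$ be a random probability vector on $T$ whose mean is uniform. The expected number of eigenvalues of $\Sigma_\nu+D$ below $1/2$ is at most $12\beta(\E\,\mathrm{KL}(\nu)+1)$.
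\end{lemma}

\head{Proof.} Choose a non-empty $T$ minimizing $\ln\det(\Sigma_T+D)+\beta\ln(N/|T|)$. Comparison with $[N]$ gives $\beta\ln(N/|T|)\le m\ln(1+L^4)\le5m\Lambda$, so $|T|\ge me^{L/2}$. Change coordinates so that $\Sigma_T+D=I$. By minimality,
\begin{align}
\ln\det(\Sigma_{T'}+D)\ge\beta\ln(|T'|/|T|)\qquad\text{for }\emptyset\ne T'\subseteq T. \label{min}
\end{align}
For $T'=T\setminus\{i\}$ we have $\Sigma_{T'}+D\preceq\frac{|T|}{|T|-1}(I-a_ia_i^T/|T|)$. So (\ref{min}) gives $\|a_i\|_2^2/|T|\le(m+\beta)/(|T|-1)$, which proves 1).

For 2), put $f=|T|\nu$, $T_s=\{f>s\}$ and $\pi(s)=|T_s|/|T|$. Then $\pi$ is a probability density on $(0,\infty)$, and $\nu$ is the $\pi$-mixture of the uniform laws on the sets $T_s$. Concavity of $\ln\det$ and (\ref{min}) give $\ln\det(\Sigma_\nu+D)\ge\beta\int\pi\ln\pi$. Comparing $\pi$ with the density $(1+s)^{-2}$, we get
\[
-\int\pi\ln\pi\le2\int\pi(s)\ln(1+s)\,ds\le2\,\E_\nu\ln(1+f)\le2\,\mathrm{KL}(\nu)+2.
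\]
Since $\E\,\mathrm{tr}(\Sigma_\nu+D)=m$, the eigenvalues $\xi$ of $\Sigma_\nu+D$ satisfy $\E\sum_\xi(\xi-1-\ln\xi)\le2\beta(\E\,\mathrm{KL}(\nu)+1)$. Every term is non-negative, and it exceeds $1/6$ when $\xi<1/2$. This proves 2).

\medskip
From now on, $\E_i$ and $\E_j$ denote uniform averages over $T$. We use two norms on $\R^m$:
\begin{align*}
\|z\|_\star&=\min\{\|f\|_\infty+e^{-L/8}m^{-1/2}\|v\|_2:\ A^Tz=f+v\},\\
\|z\|_\circ&=\min\{\|z-g\|_\star+2^r\|g\|_2:\ g\in\R^m\}.
\end{align*}
Call a probability vector $\nu$ on $[N]$ \emph{flat} if $\max_i\nu_i\le e^{L/8}/|T|$. In that case $\|v\|_\nu\le e^{-3L/16}m^{-1/2}\|v\|_2$. Hence, for flat $\nu$ and any function $\chi$,
\begin{align}
\|A^Tz\|_\nu\le\|z\|_\star,\qquad \E_\nu|\chi(i)\ip z{a_i}|\le\|z\|_\star\big(\E_\nu|\chi|+e^{-L/16}\|\chi\|_\nu\big). \label{flat}
\end{align}
The uniform laws on $T$ and $[N]$ are flat, so $z^TDz\le L^{-4}\|z\|_\star^2$ and $\|z\|_2\le2\|z\|_\star$.

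\subsection{Linearization of the certificates}

The next lemma uses the polynomial device from Pisier's bound on the $K$-convexity constant \cite{Pisier}.

\begin{lemma}\label{l:lin}
Suppose that $m^{-1/2}\le\epsilon\le tm^{-1/2}$ and that $\|h_S\|_1\le\epsilon\|h\|_1$ for all $h\in\ker(A)$ and $|S|=t$. Then there are vectors $x_j,y_j\in\R^m$ for $j\in T$ and an orthogonal projection $\Pi$ of rank $R\ge100\beta$ such that the following hold.

\noindent 1) $\|y_j\|_\star\le2\epsilon$. For independent uniform $j_l\in T$ and $\sigma_l\in\{\pm1\}$,
\[
\E\Big\|\sum_{l\le t}\sigma_ly_{j_l}\Big\|_\circ\le24r^2\epsilon.
\]
2) $\|x_j\|_2^2\le4m$ and $\E_jx_jx_j^T\preceq\Pi$. The matrix $\E_jx_jy_j^T$ is symmetric, and $\E_jx_jy_j^T\succeq\Pi/(4\Lambda R)$.
\end{lemma}

\head{Proof.} Let $v\in\{0,\pm1\}^N$ have $t$ non-zero entries. By duality, there is $z_v$ with $\|A^Tz_v-v\|_\infty\le\epsilon$. We may take $z_{-v}=-z_v$. Note that $\|z_v\|_\star\le2\epsilon$ and $\|z_v\|_2\le4\epsilon$.

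Let $z=z_v$ with $v=\sum_l\sigma_le_{j_l}$ if the $j_l$ are distinct, and let $z=0$ otherwise. Put $y_j=\E[\sigma_1z\mid j_1=j]$, so that $\|y_j\|_\star\le2\epsilon$. Let $z=\sum_dz^{(d)}$ be the orthogonal Hoeffding decomposition \cite{Hoeffding} in the $t$ pairs $(j_l,\sigma_l)$. By oddness and symmetry, $z^{(0)}=0$ and $z^{(1)}=\sum_l\sigma_ly_{j_l}$.

For $\theta\in[0,1]$, the sum $\sum_d\theta^dz^{(d)}$ is the average of $z$ obtained by resampling each pair with probability $1-\theta$. Its $\star$-norm is therefore at most $2\epsilon$. By Markov's polynomial inequality and the Hahn--Banach theorem, there is a signed measure on $[0,1/2]$, of total variation at most $4r^2$, that integrates each polynomial $P$ of degree at most $r$ to $P'(0)$. Integrating $\sum_d\theta^dz^{(d)}$ against it gives $z^{(1)}-g$, where $g$ has only components of degree above $r$. Thus
\[
\|z^{(1)}-g\|_\star\le8r^2\epsilon,\qquad(\E\|g\|_2^2)^{1/2}\le4r^22^{-r}\cdot4\epsilon.
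\]
This proves 1).

Take a singular value decomposition $\E_ja_jy_j^T=\sum_d\gamma_d\,\xi_d\zeta_d^T$ with $\gamma_1\ge\gamma_2\ge\cdots$. Using $\Sigma_T\preceq I$ and Bessel's inequality,
\[
\sum_d\gamma_d\ge\E_j\ip{a_j}{y_j}\ge(1-\epsilon)\Big(1-\frac{t^2}{|T|}\Big)\ge\frac12,\qquad
\sum_d\gamma_d^2\le\E_j\|y_j\|_2^2\le\frac{16\epsilon^2}t\le\frac{16t}m.
\]
With $R_0=\lceil100\beta\rceil$, it follows that $\sum_{d\le R_0}\gamma_d\le4\sqrt{R_0t/m}\le1/4$. As $\sum_{R_0<d\le m}1/d\le\Lambda$, some $R>R_0$ has $R\gamma_R\ge1/(4\Lambda)$. Then $x_j=\sum_{d\le R}\ip{\xi_d}{a_j}\zeta_d$ and $\Pi=\sum_{d\le R}\zeta_d\zeta_d^T$ satisfy 2).

\subsection{Resampling a few observations}

An average over a sample approximates an expectation only to polynomial accuracy. The following higher order jackknife (compare \cite{ES}) attains exponential accuracy while integrating out only $M$ observations at a time.

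\begin{lemma}\label{l:res}
Let $n\ge16n'$. There are numbers $\alpha_S$, indexed by $S\subseteq[n]$ with $|S|\le M$, such that $\sum_S|\alpha_S|\le(1+2n)^M$ and the following holds. Let $(\Omega,\mu)$ be any finite probability space and let $f:\Omega^{n'}\to\R$. Let $U:\Omega^n\to\R$ be the average of $f$ over all ordered choices of $n'$ distinct coordinates, and let $E_S$ integrate out the coordinates in $S$. Then
\[
\Big\|\sum_S\alpha_SE_SU-\E f\Big\|_{L_2(\mu^n)}\le2^{-M}\|f\|_{L_2(\mu^{n'})}.
\]
\end{lemma}

\head{Proof.} Put $\mathcal L=\sum_{l\le n}(I-E_{\{l\}})$ and $P(x)=\prod_{b=1}^M(1-x/b)$. Expanding $P(\mathcal L)=\sum_S\alpha_SE_S$ defines the coefficients and gives their bound. We may assume that $f$ is symmetric. The Hoeffding components then satisfy $\mathcal LU^{(d)}=dU^{(d)}$ and
\[
\|U^{(d)}\|^2=\binom{n'}d\binom nd^{-1}\|f^{(d)}\|^2\le16^{-d}\|f^{(d)}\|^2.
\]
Now $P(0)=1$, $P(d)=0$ for $1\le d\le M$, and $|P(d)|=\binom{d-1}M\le2^d$ for $d>M$. The squared error is thus at most $\sum_{d>M}4^{-d}\|f^{(d)}\|^2$, as required.

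\section{Null space analysis}

We now prove the result on which all our lower bounds rest.

\begin{theorem}\label{t:null}(Many large entries)
There are absolute constants $c,L_0>0$ with the following property. Let $N\le m^2$, $L=\ln(N/m)\ge L_0$ and $t=\lfloor L/\ln^4L\rfloor$. For every $A\in\R^{m\times N}$, there are $h\in\ker(A)\setminus\{0\}$ and $S\subseteq[N]$ with $|S|=t$ such that
\[
\|h_S\|_1\ge\frac{c}{\ln^8L}\,\frac t{\sqrt m}\,\|h\|_1.
\]
\end{theorem}

\head{Remark.} The matrices in Proposition \ref{p:up} satisfy $\|h_S\|_1\le C\min\{|S|,\sqrt{|S|L}\}\,m^{-1/2}\|h\|_1$ on their null space. So both the number and the size of the entries are optimal up to powers of $\ln L$.

\head{Proof.} Enlarging the row space only shrinks the kernel, so we may assume that $A$ has rank $m$. Let $\epsilon$ be the least number, not smaller than $m^{-1/2}$, such that $\|h_S\|_1\le\epsilon\|h\|_1$ for all $h\in\ker(A)$ and $|S|=t$. It suffices to prove $\epsilon\ge ct\Lambda^{-8}m^{-1/2}$, since this quantity exceeds $m^{-1/2}$. We may therefore assume $\epsilon\le tm^{-1/2}$ and take $T,x_j,y_j,\Pi,R$ from Lemmas \ref{l:stable} and \ref{l:lin}.

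\head{Step 1: an experiment with a hidden column.} Call a pair $(u,\phi)$ of functions on $T\times T$ \emph{admissible} if
\[
|\phi|\le u\le K,\qquad\E_ju(j,i)\le1\ \text{ for all }i,\qquad\E_{i,j}u^2\le R/m.
\]
A \emph{slot} is either empty or contains a signed index $(j,\sigma)\in T\times\{\pm1\}$. A \emph{draw} consists of $M$ slots, one for each \emph{round} $b\in[M]$. A \emph{batch} consists of $t$ draws, so its slots are indexed by $(l,b)\in[t]\times[M]$. A \emph{record} consists of $M$ batches, that is, of $n=Mt$ draws.

Choose a hidden index $i$ uniformly from $T$. Given $i$, all slots are independent, and a slot of round $b$ contains $(j,\sigma)$ with probability
\begin{align}
\frac{1+\lambda_b(j,i)\big(u(j,i)+\sigma\phi(j,i)\big)}{6|T|}. \label{law}
\end{align}
It is empty with the remaining probability, which lies in $[1/3,2/3]$.

The weights $\lambda_b\in[0,1]$ are defined recursively, starting from $\lambda_1=1$. Given $\lambda_b$, define the following functions of a batch:
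\begin{align*}
p_{l,b}(j)&=\E\big[\lambda_b(j,i)u(j,i)\ \big|\ \text{the unsigned contents of the slots }(1,b),\dots,(l-1,b)\big],\\
Q_{l,b}(j)&=\min\{1,(p_{l,b}(j)-32)_+\},\qquad Q_b(j)=\frac1t\sum_{l\le t}Q_{l,b}(j).
\end{align*}
Then set $\lambda_{b+1}(j,i)=\lambda_b(j,i)\,\E[Q_b(j)\mid i]$. The unsigned contents have a law that does not depend on $\phi$, so neither do these definitions. The rounds are independent given $i$, and therefore
\begin{align}
\lambda_b(j,i)=\E\Big[\prod_{b'<b}Q_{b'}(j)\ \Big|\ i\Big]. \label{prod}
\end{align}
With a batch we associate the vector
\[
Y=\sum_{(l,b)\text{ non-empty}}\big(1-Q_{l,b}(j_{l,b})\big)\,\sigma_{l,b}\,y_{j_{l,b}}.
\]
Thus an index is discarded if it is too predictable, and the discarded weight is offered again in the next round. This is in the spirit of the covering in rounds of \cite{FKNP}.

Call $u=\phi=0$ the \emph{reference law}. The likelihood ratio of one slot with respect to it lies in $[1/2,3K]$. Since $M^2t\ln(6K)\le L/8$, the posterior law of $i$ given at most $n$ draws is always flat.

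Let $\nu$ be the posterior law of $i$ given a record. The $\chi^2$-divergence of one slot from the reference law is at most $(\frac23+\frac16)\E_ju(j,i)^2$. Hence the mutual information $\E\,\mathrm{KL}(\nu)$ is at most $M^2tR/m$. By Lemma \ref{l:stable}, (\ref{par}) and $R\ge100\beta$,
\begin{align}
\E\,\#\{\text{eigenvalues of }\Sigma_\nu+D\text{ below }1/2\}\le12\beta(M^2tR/m+1)\le R/2. \label{eig}
\end{align}

\head{Step 2: choice of the experiment.} Given the record, put
\[
X=(I+\Sigma_\nu+D)^{-1},\qquad w_j(i)=\frac{\ip{Xx_j}{a_i}}{2\sqrt m}.
\]
We have $X\preceq I$ and $X(\Sigma_\nu+D)X\preceq I$. Together with Lemmas \ref{l:stable} and \ref{l:lin}, this gives, for all $i,j\in T$ and every function $f$,
\begin{align}
\|w_j\|_\nu\le1,\qquad\E_jw_j(i)^2\le1,\qquad\E_j\|w_j\|_\nu^2\le\frac Rm,\qquad\E_j(\E_\nu w_jf)^2\le\frac{\|f\|_\nu^2}{4m}. \label{w}
\end{align}
Let $\psi(j,i)=\E[w_j(i)\mid i]$, and let $\bar\psi$ be $\psi$ clipped to $[-K,K]$. All probabilities in the experiment are positive, so $\bar\psi$ is a continuous function of the admissible pair.

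Consider the set of all $(u,(\phi_s)_{0\le s\le1})$ such that each $(u,\phi_s)$ is admissible, $\phi_0=0$, and each entry of $\phi_s$ is $K$-Lipschitz in $s$. This set is convex, and it is compact in the uniform norm. Let $\bar\psi_s$ correspond to $(u,\phi_s)$. The continuous map
\[
\big(u,(\phi_s)_s\big)\longmapsto\Big(\int_0^1|\bar\psi_{s'}|\,ds',\ \Big(\int_0^s\bar\psi_{s'}\,ds'\Big)_s\Big)
\]
sends the set into itself, by (\ref{w}) and Jensen's inequality. By Schauder's theorem it has a fixed point, which we use from now on. Thus
\begin{align}
\phi_0=0,\qquad\frac{d\phi_s}{ds}=\bar\psi_s,\qquad u=\int_0^1|\bar\psi_s|\,ds. \label{fix}
\end{align}
We write $\E^s$ for expectation in the experiment $(u,\phi_s)$. By (\ref{w}),
\begin{align}
\E_{i,j}\psi_s^2\le1,\qquad\E_{i,j}|\psi_s-\bar\psi_s|\le1/K=L^{-10}. \label{clip}
\end{align}

\head{Step 3: almost no weight is left after the last round.} Fix $b$ and let $\mathcal B=\{(j,i):\E[Q_b(j)\mid i]\ge1/4\}$. Let $\bar Q(j)$ be the average of $Q_b(j)$ over the $M$ batches of the record. Since $Q_{l,b}\le p_{l,b}/32$, we have $\E_j\E^s\bar Q(j)\le\E_{i,j}\lambda_bu/32$.

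For $(j,i)\in\mathcal B$, Hoeffding's inequality shows that, given $i$, the event $\bar Q(j)<1/8$ has probability at most $e^{-M/32}$. Also, $\bar Q(j)$ is a function of the record, and $\E_\nu|w_j|\le1$. By Cauchy--Schwarz,
\[
\E_{i,j}|\psi_s|1_{\mathcal B}\le8\,\E_j\E^s\big[|w_j(i)|\bar Q(j)\big]+e^{-M/64}\le\tfrac14\E_{i,j}\lambda_bu+e^{-M/64}.
\]
By (\ref{fix}), the same bound holds for $\E_{i,j}u1_{\mathcal B}$. Outside $\mathcal B$ we have $\lambda_{b+1}\le\lambda_b/4$. Hence $\E_{i,j}\lambda_{b+1}u\le\frac12\E_{i,j}\lambda_bu+e^{-M/64}$, and
\begin{align}
\E_{i,j}\lambda_{M+1}u\le2^{-M}+2e^{-M/64}\le L^{-10}. \label{left}
\end{align}

\head{Step 4: at time $1$, the vector $Y$ is large at the hidden column.} Put $B(j,i)=\ip{y_j}{a_i}$. Given $i$, the function $Q_{l,b}$ is independent of the slot $(l,b)$. So (\ref{law}) gives
\begin{align}
\E^1\ip Y{a_i}=\frac t3\sum_b\E_{i,j}(\lambda_b-\lambda_{b+1})\phi_1B=\frac t3\,\E_{i,j}(1-\lambda_{M+1})\phi_1B. \label{sig}
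\end{align}
Let $Z=(\Sigma_\nu+D)X\succeq0$. Conditioning on the record,
\[
2\sqrt m\,\E_{i,j}\psi_sB=\E^s\E_j\ip{y_j}{\Sigma_\nu Xx_j}=\E^s\,\mathrm{tr}\big(Z\,\E_jx_jy_j^T\big)-\E^s\E_j\ip{y_j}{DXx_j}.
\]
An eigenvalue of $\Sigma_\nu+D$ that is at least $1/2$ gives an eigenvalue of $Z$ that is at least $1/3$. So (\ref{eig}) yields $\E^s\mathrm{tr}(Z\Pi)\ge R/6$, and the first term is at least $1/(24\Lambda)$ by Lemma \ref{l:lin}. For the second term,
\[
|\ip{y_j}{DXx_j}|\le\|D^{1/2}y_j\|_2\|x_j\|_2\le2L^{-2}\epsilon\cdot2\sqrt m\le4/L.
\]
Thus $\E_{i,j}\psi_sB\ge1/(50\Lambda\sqrt m)$.

By (\ref{flat}), (\ref{clip}) and (\ref{left}), both $\E_{i,j}|(\psi_s-\bar\psi_s)B|$ and $\E_{i,j}|\lambda_{M+1}\phi_1B|$ are at most $4L^{-10}\epsilon$. Integrating in $s$ and using (\ref{sig}), we obtain
\begin{align}
\E^1\ip Y{a_i}\ge\frac t{200\Lambda\sqrt m}. \label{large}
\end{align}

\head{Step 5: at time $0$, the vector $Y$ is small.} For a finite sequence $J=(j_l)$ in $T$, let $V(J)=\E_\sigma\|\sum_l\sigma_ly_{j_l}\|_\circ$, with independent uniform signs. This quantity is subadditive under concatenation. By convexity, it does not increase when the terms are multiplied by numbers in $[0,1]$.

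At time $0$, the signs are independent and uniform given all unsigned contents. Fix a round $b$. Let $j'_l=j_{l,b}$ if the slot $(l,b)$ is non-empty and $p_{l,b}(j_{l,b})<33$. Otherwise let $j'_l$ be a fresh uniform index. The contribution of round $b$ to $Y$ has expected $\circ$-norm at most $\E V(j'_1,\dots,j'_t)$.

Given the earlier $j'_{l'}$, each value of $j'_l$ has probability at most $(34/3+1)/|T|\le13/|T|$. By rejection sampling, $(j'_l)$ can therefore be realized as a subsequence of the first $\tau$ terms of an i.i.d.\ uniform sequence, where $\tau$ is a stopping time with mean $13t$. Cut that sequence into blocks of length $t$. The event that a block is reached is independent of its contents, and on average at most $14$ blocks are reached. Lemma \ref{l:lin} gives $\E V(j'_1,\dots,j'_t)\le14\cdot24r^2\epsilon$. Summing over the rounds,
\begin{align}
\E^0\|Y\|_\circ\le336Mr^2\epsilon. \label{small}
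\end{align}

\head{Step 6: scalars and tiny vectors do not see the change.} Let $\Gamma>0$, and let $f$ and $F$ be functions of a batch, with values in $\R$ and $\R^m$ respectively. We claim that
\begin{align}
|\E^1f-\E^0f|&\le L^{-8}\Gamma&&\text{if }|f|\le\Gamma, \label{blind1}\\
|\E^1\ip F{a_i}-\E^0\ip F{a_i}|&\le L^{-8}\Gamma&&\text{if }\|F\|_\star\le\Gamma\text{ and }\|F\|_2\le2^{-r}\Gamma. \label{blind2}
\end{align}
We prove both at once. For (\ref{blind2}), put $\tilde a_i=a_i$. For (\ref{blind1}), put $\tilde a_i=\sqrt m\in\R$ and $F=f/\sqrt m$, and give $\R$ the norm $\|F\|_\star=\sqrt m|F|$. Since $m\ge e^L\ge4^r$, in both cases $\|F\|_\star\le\Gamma$, $\|F\|_2\le2^{-r}\Gamma$ and $\|\tilde a_i\|_2^2\le4m$, and (\ref{flat}) holds for the $\tilde a_i$.

Let $\partial_{l,b,j}F$ be half the difference between the values of $F$ with $(j,+1)$ and with $(j,-1)$ in the slot $(l,b)$. By (\ref{law}) and (\ref{fix}),
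\begin{align}
\frac d{ds}\E^s\ip F{\tilde a_i}=\frac13\sum_{l,b}\E_{i,j}\,\bar\psi_s\,G_{l,b},\qquad G_{l,b}(j,i)=\lambda_b(j,i)\,\E^s\big[\ip{\partial_{l,b,j}F}{\tilde a_i}\mid i\big]. \label{der}
\end{align}
Fix $s,l,b$ and write $G=G_{l,b}$. Apply (\ref{prod}) to a second batch, independent of the first given $i$. This shows that
\[
G(j,i)=\E^s[\ip{F_j}{\tilde a_i}\mid i],
\]
where $F_j$ is a function of $2t$ draws that does not depend on $i$ and obeys the same two bounds as $F$. Conditioning on these draws and using (\ref{flat}) and (\ref{clip}),
\begin{align}
|\E_{i,j}(\psi_s-\bar\psi_s)G|\le2L^{-10}\Gamma,\qquad\E^s\ip{F_j}{\tilde a_i}^2\le\Gamma^2. \label{e1}
\end{align}

It remains to bound $\E_{i,j}\psi_sG=\E_j\E^sw_j(i)G(j,i)$. Let $U_j$ be the average of $F_j$ over all ordered choices of $2t$ distinct draws from the record. It obeys the same two bounds as $F$. For each $(i,j)$, apply Lemma \ref{l:res} with $n'=2t$ and with $\mu$ the law of a draw given $i$. By Cauchy--Schwarz, (\ref{w}) and (\ref{e1}),
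\begin{align}
\Big|\E_{i,j}\psi_sG-\sum_{|S|\le M}\alpha_S\,\E_j\E^s\big[w_j(i)\,E_S\ip{U_j}{\tilde a_i}\big]\Big|\le2^{-M}\Gamma. \label{e2}
\end{align}

The operator $E_S$ resamples at most $M$ draws from $\mu$. We may instead resample them from the reference law, at the price of a likelihood ratio $0\le\varrho(i)\le H:=(3K)^{M^2}$. Condition on the record and on the resampled draws. The law of $i$ is then still $\nu$. The term to be estimated becomes
\[
\E_j\E_\nu\big[w_j(i)\varrho(i)\ip{U'_j}{\tilde a_i}\big],
\]
where the $U'_j$ are fixed vectors with $\|U'_j\|_\star\le\Gamma$ and $\|U'_j\|_2\le2^{-r}\Gamma$.

Let $P$ be the spectral projection of $\E_\nu\tilde a_i\tilde a_i^T$ onto its eigenvalues above $2^r$. Its rank is at most $4m2^{-r}$. The function $i\mapsto\ip{(I-P)U'_j}{\tilde a_i}$ has $\nu$-norm at most $2^{-r/2}\Gamma$, so it contributes at most $H2^{-r/2}\Gamma$.

The function $i\mapsto\ip{PU'_j}{\tilde a_i}$ is orthogonal to the previous one in $L_2(\nu)$, so its $\nu$-norm is at most $\Gamma$ by (\ref{flat}). It lies in a subspace of $L_2(\nu)$ that does not depend on $j$ and has dimension at most $4m2^{-r}$. For an orthonormal basis $(f_d)$ of this subspace, the last inequality in (\ref{w}) gives
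\[
\E_j\sum_d(\E_\nu w_j\varrho f_d)^2\le4m2^{-r}\cdot\frac{H^2}{4m}.
\]
So this function also contributes at most $H2^{-r/2}\Gamma$.

The sum in (\ref{e2}) is therefore at most $2(1+2n)^MH2^{-r/2}\Gamma$ in absolute value. This is below $L^{-10}\Gamma$, because $r=M^3$, $\ln(3K)\le0.011M$ and $1+2n\le L$. Altogether $|\E_{i,j}\bar\psi_sG|\le4L^{-10}\Gamma$. There are $Mt\le L$ terms in (\ref{der}), and the claim follows by integration in $s$.

\head{Step 7: conclusion.} We always have $\|Y\|_\circ\le\|Y\|_\star\le2Mt\epsilon\le L\epsilon/2$. Choose a minimizer $g=g(Y)$ in the definition of $\|Y\|_\circ$, in such a way that $g(-Y)=-g(Y)$. Then
\[
\|Y-g\|_\star\le\|Y\|_\circ,\qquad\|g\|_\star\le L\epsilon,\qquad\|g\|_2\le2^{-r}L\epsilon.
\]
At time $0$, the law of $Y$ given $i$ is symmetric, so $\E^0\ip g{a_i}=0$. By (\ref{blind2}), $\E^1\ip g{a_i}\le\epsilon$. The posterior given a batch is flat, so (\ref{flat}), (\ref{blind1}) and (\ref{small}) give
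\[
\E^1\ip{Y-g}{a_i}\le\E^1\|Y\|_\circ\le\E^0\|Y\|_\circ+\epsilon\le(336Mr^2+1)\epsilon.
\]
Comparing with (\ref{large}), we find $t/(200\Lambda\sqrt m)\le338M^7\epsilon$. Hence $\epsilon\ge ct\Lambda^{-8}m^{-1/2}$, and the proof is complete.

\section{Recovery analysis}

We first determine the widths, and then the number of measurements.

\begin{theorem}\label{t:width}(Widths)
Let $\kappa\ge2$, $2m\le N\le m^\kappa$, $2\le q\le\infty$ and $1/p+1/q=1$. Then (\ref{main}) holds, with constants depending only on $\kappa$.
\end{theorem}

\head{Remark.} In particular, the width equals $m^{-1/2}(\ln(N/m))^{1/q+o(1)}$ as $N/m\to\infty$ in this range. For $2<q<\infty$, neither of the two classical estimates has the correct order.

\head{Proof.} The equality is the standard duality \cite{Vybiral}, and the upper bound follows from Proposition \ref{p:up}. For the lower bound, suppose first that $N\le m^2$. If $L<L_0$, use Proposition \ref{p:one}. Otherwise Theorem \ref{t:null} and H\"older's inequality give a null vector with
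\[
\|h\|_q\ge t^{1/q-1}\|h_S\|_1\ge\frac{c\,t^{1/q}}{\sqrt m\,\ln^8L}\|h\|_1\ge\frac{c'L^{1/q}}{\sqrt m\,\ln^{10}L}\|h\|_1.
\]
If $N>m^2$, apply the first case to $m^2$ of the columns and note that $L/\kappa\le\ln m\le L$.

\medskip
Let $m_q(k,N)$ be the least $m$ for which some $A\in\R^{m\times N}$ makes every non-zero $k$-sparse $x$ the unique solution of (\ref{prob}).

\begin{theorem}\label{t:rec}(Number of measurements)
Let $2<q<\infty$ and $\kappa\ge2$. For all sufficiently large $k$ and all $k^2\le N\le k^\kappa$,
\[
c_{q,\kappa}\frac{k^{2-2/q}(\ln N)^{2/q}}{(\ln\ln N)^{20}}\le m_q(k,N)\le C_{q,\kappa}\,k^{2-2/q}(\ln N)^{2/q}.
\]
The upper bound is attained by a matrix with unit columns and $\rho_{q,3^{q/(q-1)}k}(A)\ge c$. For this matrix, noise of level $\eta$ causes an error $\|\hat x-x\|_q\le C\eta$.
\end{theorem}

\head{Remark.} Gaussian matrices are not optimal here. By their $\ell_1$-quotient property \cite[Chapter 11]{FR}, with high probability $a_1$ is a combination of the other columns with coefficients of $\ell_1$ norm at most $C\sqrt{m/L}$. By Proposition \ref{p:zy}, they need $m\ge c_{q,\kappa}k^{2-2/q}\ln N$ in the above range. This exceeds the optimum by a factor of order at least $(\ln N)^{1-2/q}$.

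\head{Proof.} For large $k$, both bounds in the statement lie between $k+1$ and $k^{2-1/q}$. For $k\le m\le k^{2-1/q}$, we have $2m\le N\le m^\kappa$ and $(\ln N)/(2q)\le L\le\ln N$.

If $s_q(z)\le3^{q/(q-1)}k$, then $\|z\|_1\le3k^{1-1/q}\|z\|_q$. Take $m$ to be the integer part of the upper bound, with $C_{q,\kappa}$ large. The matrix of Proposition \ref{p:up} then satisfies $\|z\|_q\le C\|Az\|_2+\frac12\|z\|_q$ for such $z$. This bounds its CMSV from below, and Proposition \ref{p:zy} gives exact and robust recovery.

Conversely, if $m\ge m_q(k,N)$, then $d^m(B_1^N,\ell_q^N)\le k^{1/q-1}$ by Proposition \ref{p:zy}. When $m$ is the integer part of the lower bound and $c_{q,\kappa}$ is small, this contradicts Theorem \ref{t:width}.

\section{Conclusion}

In this paper, we studied how large the $q$-ratio sparsity of a null space can be when $q>2$. For $N$ polynomial in $m$, we showed that the logarithm in the Gelfand width $d^m(B_1^N,\ell_q^N)$ has exponent $1/q$. This gives the optimal number of measurements for $\ell_1/\ell_q$ minimization up to iterated logarithms.

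Two questions remain. We expect the factor $\ln^{10}(e+L)$ in (\ref{main}) to be removable, but our proof loses powers of $\ln L$ in several places, most of them in the linearization. When $N$ is superpolynomial in $m$, the exact order of the width is, to our knowledge, unknown even for $q=\infty$ \cite{Alon}, and our results do not determine it.

\begin{thebibliography}{99}

\bibitem{Alon} Alon, N.: Perturbed identity matrices have high rank: proof and applications. Combinatorics, Probability and Computing \textbf{18}, 3--15 (2009)

\bibitem{DeVore} DeVore, R.A.: Deterministic constructions of compressed sensing matrices. Journal of Complexity \textbf{23}, 918--925 (2007)

\bibitem{ES} Efron, B., Stein, C.: The jackknife estimate of variance. Annals of Statistics \textbf{9}, 586--596 (1981)

\bibitem{FPRU} Foucart, S., Pajor, A., Rauhut, H., Ullrich, T.: The Gelfand widths of $\ell_p$-balls for $0<p\le1$. Journal of Complexity \textbf{26}, 629--640 (2010)

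\bibitem{FR} Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkh\"auser (2013)

\bibitem{FKNP} Frankston, K., Kahn, J., Narayanan, B., Park, J.: Thresholds versus fractional expectation-thresholds. Annals of Mathematics \textbf{194}, 475--495 (2021)

\bibitem{GG} Garnaev, A.Yu., Gluskin, E.D.: The widths of a Euclidean ball. Doklady Akademii Nauk SSSR \textbf{277}, 1048--1052 (1984)

\bibitem{Gluskin} Gluskin, E.D.: Norms of random matrices and widths of finite-dimensional sets. Matematicheskii Sbornik \textbf{120}, 180--189 (1983)

\bibitem{Hoeffding} Hoeffding, W.: A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics \textbf{19}, 293--325 (1948)

\bibitem{Hollig} H\"ollig, K.: Approximationszahlen von Sobolev-Einbettungen. Mathematische Annalen \textbf{242}, 273--281 (1979)

\bibitem{Kashin} Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Izvestiya Akademii Nauk SSSR, Ser. Mat. \textbf{41}, 334--351 (1977)

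\bibitem{KM} Klartag, B., Milman, E.: Centroid bodies and the logarithmic Laplace transform -- a unified approach. Journal of Functional Analysis \textbf{262}, 10--34 (2012)

\bibitem{Pisier} Pisier, G.: Un th\'eor\`eme sur les op\'erateurs lin\'eaires entre espaces de Banach qui se factorisent par un espace de Hilbert. Annales Scientifiques de l'\'Ecole Normale Sup\'erieure \textbf{13}, 23--43 (1980)

\bibitem{Rahimi} Rahimi, Y., Wang, C., Dong, H., Lou, Y.: A scale-invariant approach for sparse signal recovery. SIAM Journal on Scientific Computing \textbf{41}, A3649--A3672 (2019)

\bibitem{Vybiral} Vyb\'iral, J.: Widths of embeddings in function spaces. Journal of Complexity \textbf{24}, 545--570 (2008)

\bibitem{Xu} Xu, Y., Narayan, A., Tran, H., Webster, C.G.: Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing. arXiv:2004.05873 (2020)

\bibitem{YH} Yu, L., Huang, N.: Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm. arXiv:2605.25397 (2026)

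\bibitem{ZY0} Zhou, Z., Yu, J.: Sparse recovery based on $q$-ratio constrained minimal singular values. Signal Processing \textbf{155}, 247--258 (2019)

\bibitem{ZY} Zhou, Z., Yu, J.: Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery. arXiv:2010.03402 (2020)

\end{thebibliography}

\end{document}
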